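\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}
\def\Rn{\mathbb{R}^n}
\def\cB{\mathcal{B}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cJ{\mathcal{J}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Decaying sensitivity along optimal trajectories\\ of controllable nonlinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable approximations of optimal value functions rest on a decay of sensitivities between subsystems, which for nonlinear problems is usually assumed. We prove it for smooth, uniformly controllable continuous-time networks with constant input matrices, quadratic control cost and positive definite state cost, on graphs of subexponential growth. Convexity, weak coupling and small initial states are not required. The decay is exponential. It holds on a tube, of dimension-independent width in the maximum norm, around all states that optimal trajectories from a given hypercube visit after the controllability time. On this tube the value function has exponentially accurate separable approximations, and neural network approximations of size polynomial in the dimension and the inverse accuracy. Neither the delay nor the growth condition can be dropped.
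\end{abstract}

\section{INTRODUCTION}
The optimal value function $V$ of a network of $s$ subsystems can only be computed for large $s$ if it has some structure. Sperl, Saluzzi, Gr\"une and Kalise \cite{sperl2023} proposed such a structure. If the sensitivity of $V$ between two subsystems decays with their distance in the interconnection graph, then $V$ is close to a sum of functions of few variables, which neural networks can represent; see also \cite{sperl2026}. For nonlinear problems the decay is a hypothesis in both papers. Conditions for it in continuous time and the role of the graph are left open in \cite{sperl2023}.

The main contribution of this paper is to show that in controllable networks the decay follows from optimality itself, once the optimal trajectory has run for a while. We consider undiscounted problems with dynamics $\dot x=f(x)+Bu$ and running cost $q(x)+\frac12|u|^2$. The data are smooth with uniformly bounded derivatives, $q$ is positive definite, the network is uniformly controllable in time $\tau$, and the graph has subexponential growth. Let $\cR$ be the set of states visited at times $t\ge\tau$ by optimal trajectories that start in a hypercube of any prescribed size. We prove that
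\begin{equation}\label{eq.intro}
|\nabla_iV(\xi)-\nabla_iV(\xi')|\le C\sum_{j=1}^s\rho^{\dist(i,j)}|\xi_j-\xi_j'|
\end{equation}
for all $\xi,\xi'$ within distance $r$ of $\cR$ in the maximum norm, where $C$, $\rho<1$ and $r>0$ are independent of $s$. The two states may belong to different optimal trajectories and may be separated by kinks of $V$. For fully actuated networks, $\tau$ can be any positive number.

On this tube around $\cR$ we obtain separable approximations with exponentially small error, and ReLU networks of size polynomial in $s/\varepsilon$ for the absolute error $\varepsilon$. We also show that the separable approximation fails without the delay, and that the theorem fails on every class of bounded-degree graphs whose growth is not subexponential.

Exponential decay in space is known for linear quadratic problems \cite{shin2023,zhang2023,sperl2026,goettlich2026}. For nonlinear programs it is proved in \cite{shin2022} near a reference solution, assuming a constraint qualification and a strong second-order condition. The closest result is due to Gr\"une and Sperl \cite{gruene2026}. For decoupled nonlinear dynamics and quadratic costs, they show that a perturbation of the zero solution at one node decays exponentially. They ask for extensions to nonzero reference trajectories, coupled dynamics and more general costs. We give all three, under stronger smoothness and controllability assumptions than theirs.

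Our argument has classical roots. By Jacobi's theory, a proper subarc of a minimizer is nondegenerate. In fixed dimension this leads to regularity of $V$ near optimal trajectories \cite{cannarsa2013}, and Mather's graph theorem \cite{mather1991} expresses a related principle. We prove a global and dimension-free form of this nondegeneracy, and localize it by exchanging two optimal trajectories on a set of agents. The exchange is an argument of Caccioppoli type, cf.\ \cite{giaquinta1982,gruene2026}, and the exponential weights follow Combes and Thomas \cite{combes1973}.

\paragraph*{Notation}
We write $[s]=\{1,\dots,s\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the $L^2(0,\infty)$ norm of a function of time, and $H^1=H^1(0,\infty)$. For $S\subset[s]$, the vector $\one_Sx$ agrees with $x$ on the agents in $S$ and vanishes elsewhere. The gradient with respect to the state of agent $i$ is $\nabla_i$.

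Section \ref{sec.prelim} contains the setting and the main theorem, which is proved in Section \ref{sec.decay}. Section \ref{sec.approx} treats the approximation of $V$. Section \ref{sec.examples} covers the Allen--Cahn equation and the two counterexamples.

\section{Preliminaries}\label{sec.prelim}
\subsection{Optimal Control Problem}
Let $\mathcal G$ be a connected undirected graph on $[s]$ with distance $\dist$ and balls $\cB_l(j)=\{i\mid\dist(i,j)\le l\}$. Agent $j$ has a state $x_j\in\R^{n_j}$ and a control $u_j\in\R^{m_j}$, where $n_j,m_j\le\bar n$. Put $n=\sum_jn_j$. We study the optimal control problem (OCP)
\begin{equation}\label{eq.ocp}
\begin{split}
\min\;&\cJ(x,u)=\int_0^\infty q(x(t))+\tfrac12|u(t)|^2\,dt,\\
\text{s.t.}\;&\dot x=f(x)+Bu,\quad x(0)=\xi,
\end{split}
\end{equation}
with $f=(f_1,\dots,f_s)$, $B=\diag(B_1,\dots,B_s)$ and $q=\sum_jq_j$. The optimal value is $V(\xi)$. Optimal always means globally optimal.

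\begin{assumption}\label{ass.data}
The maps $f_j$ and $q_j$ are $C^3$ functions of $x_{\cB_1(j)}$, and $f_j$, $q_j$, $\nabla q_j$ vanish at $0$. The norms of $B_j$, $Df_j$, $D^2f_j$, $D^3f_j$, $D^2q_j$ and $D^3q_j$ are bounded by $L$. There is $\alpha>0$ with $q(x)\ge\alpha|x|^2$ for all $x$.
\end{assumption}

Let $\mathcal A$ be the closed convex hull of $\{Df(x)\mid x\in\Rn\}$.

\begin{assumption}\label{ass.contr}
There are $\tau,\kappa>0$ such that for every continuous $A\colon[0,\tau]\to\mathcal A$ and every $z_1\in\Rn$, the system $\dot z=A(t)z+Bw$ can be steered from $z(0)=0$ to $z(\tau)=z_1$ with $\|w\|_{L^2(0,\tau)}\le\kappa|z_1|$.
\end{assumption}

\begin{assumption}\label{ass.growth}
We have $|\cB_l(j)|\le b(l)$ for all $j$ and $l$, where $b(l)^{1/l}\to1$ as $l\to\infty$.
\end{assumption}

\begin{example}\label{ex.matched}
Let $f_j(x)=A_jx_j+B_j\phi_j(x_{\cB_1(j)})$, where the pairs $(A_j,B_j)$ come from a finite list of controllable pairs and the $\phi_j$ are uniformly Lipschitz. Each matrix in $\mathcal A$ has the form $\diag(A_j)+BK$ with $\|K\|$ bounded, and $Kz$ can be absorbed into $w$. Hence Assumption \ref{ass.contr} holds for every $\tau>0$, with $\kappa$ independent of $s$. This includes the case $B=I$ and networks of force-controlled masses with Lipschitz couplings of any strength.
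\end{example}

\subsection{Problem Formulation and Main Result}
Define $H_j(x,p)=q_j(x)+p_j^\top f_j(x)$ and $H=\sum_jH_j$. By Lemma \ref{lem.apriori} below, each optimal pair $(x,u)$ has a unique costate $p$ with
\begin{equation}\label{eq.pmp}
u=-B^\top p,\qquad\dot p=-\nabla_xH(x,p).
\end{equation}
We call $\gamma=(x,u,p)$ an optimal triple. Fix $a>0$, let $\Omega=[-a,a]^n$, and define
\begin{equation*}
\cR=\{x(t)\mid(x,u)\text{ optimal},\ x(0)\in\Omega,\ t\ge\tau\}.
\end{equation*}
Throughout, constants depend only on $L,\alpha,\tau,\kappa,\bar n,b$ and $a$, and never on $s$. The values of $C$ and $c$ may change from line to line.

\begin{theorem}\label{thm.main}
Let Assumptions \ref{ass.data}--\ref{ass.growth} hold. There are constants $r\in(0,1]$, $\rho\in(0,1)$ and $\lambda,C>0$ such that the tube $\cT=\cR+[-r,r]^n$ has the following properties.
\begin{enumerate}
\item[(i)] Each $\xi\in\cT$ has exactly one optimal triple $(x,u,p)(\cdot\,;\xi)$. Moreover, $V$ is differentiable at $\xi$ with $\nabla V(\xi)=p(0;\xi)$.
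\item[(ii)] For all $\xi,\xi'\in\cT$, $i\in[s]$ and $t\ge0$,
\begin{multline}\label{eq.main}
|x_i(t;\xi)-x_i(t;\xi')|+|p_i(t;\xi)-p_i(t;\xi')|\\
\le Ce^{-\lambda t}\sum_{j=1}^s\rho^{\dist(i,j)}|\xi_j-\xi_j'|.
\end{multline}
\end{enumerate}
\end{theorem}

Setting $t=0$ gives \eqref{eq.intro}. Taking states that differ in a single agent shows that the decaying sensitivity hypothesis of \cite{sperl2023,sperl2026} holds with exponential rate on every cube $\bar\xi+[-r,r]^n$ with anchor $\bar\xi\in\cR$. Since $0\in\cR$, this includes the cube $[-r,r]^n$.

\section{Decay of Sensitivity}\label{sec.decay}
Assumptions \ref{ass.data}--\ref{ass.growth} are in force in this section and the next.

\subsection{Weighted Estimates}
For $\mu\in(0,1]$, a \emph{$\mu$-weight} is a vector $\omega\in(0,\infty)^s$ with $\omega_i\le e^\mu\omega_j$ whenever $i$ and $j$ are adjacent. We put $|x|_\omega^2=\sum_j\omega_j|x_j|^2$ and write $\|\cdot\|_\omega$ for the corresponding $L^2$ norm. A matrix whose blocks are bounded and vanish for $\dist(i,j)>2$ has norm at most $C$ with respect to $|\cdot|_\omega$. The main example is
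\begin{equation}\label{eq.weight}
\omega_j=e^{-\mu\dist(i,j)},\qquad\sum_j\omega_j\le\sum_{l\ge0}b(l)e^{-\mu l}<\infty.
\end{equation}

A set $S\subset[s]$ \emph{cuts} agent $j$ if $\cB_1(j)$ meets both $S$ and $S^c$. Let $\partial S$ be the set of $j$ for which $\cB_2(j)$ meets both. Thus $\cB_1(j)\subset\partial S$ for every cut agent. The level sets $S_\theta=\{j\mid\omega_j>\theta\}$ of a $\mu$-weight satisfy
\begin{equation}\label{eq.layer}
\int_0^\infty\!|\one_{S_\theta}x|^2d\theta=|x|_\omega^2,\quad
\int_0^\infty\!|\one_{\partial S_\theta}x|^2d\theta\le8\mu|x|_\omega^2,
\end{equation}
because $\omega$ varies by at most $(e^{2\mu}-e^{-2\mu})\omega_j$ on $\cB_2(j)$.

\begin{lemma}\label{lem.steer}
There is a constant $\mu_0>0$ such that the following holds for each $\mu_0$-weight $\omega$ and each closed interval $I$ of length $\tau$.
\begin{enumerate}
\item[(a)] Let $x\colon I\to\Rn$ be continuous, $e\in L^2(I)$ and $z_0,z_1\in\Rn$. Some $w$ steers
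\begin{equation*}
\dot z=f(x+z)-f(x)+Bw+e
\end{equation*}
from $z_0$ to $z_1$ over $I$, with
\begin{equation*}
\max_I|z|_\omega^2+\int_I|w|_\omega^2\le C\Big(|z_0|_\omega^2+|z_1|_\omega^2+\int_I|e|_\omega^2\Big).
\end{equation*}
\item[(b)] If $A\colon I\to\mathcal A$ is continuous and $-\dot\pi=A^\top\pi+e$, then
\begin{equation*}
\max_I|\pi|_\omega^2\le C\int_I\big(|B^\top\pi|_\omega^2+|e|_\omega^2\big).
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
By Assumption \ref{ass.contr}, the reachability Gramian of $(A(\cdot),B)$ on $I$ is at least $\kappa^{-2}$ times the identity. Rescale the state and control of each agent $j$ by $\omega_j^{1/2}$, or of each agent by $\omega_j^{-1/2}$. This leaves $B$ unchanged and changes $A(t)$ by at most $C\mu_0$ in norm. For small $\mu_0$ both rescaled Gramians are therefore at least $\kappa^{-2}/2$. Variation of constants now gives (b). It also gives (a) for the linear equation $\dot z=Az+Bw+e$, using the control of least weighted norm, which depends continuously on $A$.

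For the nonlinear equation we use a standard fixed point argument, cf.\ \cite{zuazua1993}. Given $\zeta\in C(I,\Rn)$, let $z$ be the trajectory just constructed for $A=\int_0^1Df(x+\theta\zeta)\,d\theta$. The map $\zeta\mapsto z$ is continuous and its range is bounded in $H^1(I)$. By Schauder's theorem it has a fixed point, which proves (a).
\end{proof}

The \emph{defect} of a pair $(y,v)\in H^1\times L^2$ is $e=\dot y-f(y)-Bv$. Given any $z_0$, we apply (a) on the intervals $[k\tau,(k+1)\tau]$ with $z(0)=z_0$ and $z(k\tau)=0$ for $k\ge1$. This yields a pair $(y+z,v+w)$ without defect, where
\begin{equation}\label{eq.repair}
\|(z,w)\|_\omega^2\le C\big(|z_0|_\omega^2+\|e\|_\omega^2\big).
\end{equation}
For $y=v=0$ it shows that $V$ is finite.

\begin{lemma}\label{lem.apriori}
Every $\xi\in\Rn$ has an optimal pair, and every optimal pair has a unique costate satisfying \eqref{eq.pmp}. There is a constant $\lambda_0>0$ with
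\begin{equation}\label{eq.apriori}
|x(t)|_\infty+|p(t)|_\infty\le Ce^{-\lambda_0t}|\xi|_\infty.
\end{equation}
\end{lemma}
\begin{proof}
A minimizing sequence of controls has a weakly convergent subsequence in $L^2$. Its trajectories converge locally uniformly, and lower semicontinuity gives an optimal pair. For $T\ge\tau$ the map $u\mapsto x(T)$ has a surjective derivative, so the multiplier rule gives \eqref{eq.pmp} on $[0,T]$. By Lemma \ref{lem.steer}(b) the costate is unique, and hence defined on $[0,\infty)$.

Let $S\ne\emptyset$ and $(y,v)=\one_{S^c}(x,u)$. The defect of $(y,v)$ is supported on the cut agents and has norm at most $C\|\one_{\partial S}x\|$. Apply \eqref{eq.repair} with $z_0=\one_S\xi$ and the weight $\eta_j=e^{\mu_0\dist(j,S)}\ge1$. We obtain a trajectory $(y+z,v+w)$ from $\xi$ with
\begin{equation*}
\|(z,w)\|_\eta^2\le C\Theta,\qquad\Theta=|\one_S\xi|^2+\|\one_{\partial S}x\|^2.
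\end{equation*}
Optimality and Taylor's formula give
\begin{equation*}
\cJ(x,u)\le\cJ(y,v)+C\|(x,u)\|_{1/\eta}\,\Theta^{1/2}+C\Theta.
\end{equation*}
We also have $|q(x)-q(y)-q(\one_Sx)|\le C|\one_{\partial S}x|^2$, since only cut agents contribute. Using $q\ge\alpha|\cdot|^2$, we find for $\varepsilon\in(0,1)$
\begin{equation*}
\|\one_S(x,u)\|^2\le\varepsilon\|(x,u)\|_{1/\eta}^2+C\varepsilon^{-1}\Theta.
\end{equation*}

Integrate this over the nonempty level sets of a $\mu$-weight $\omega$ with $\mu\le\mu_0/2$. As $\dist(j,S_\theta)\le k$ implies $\theta<e^{\mu k}\omega_j$, we have $\int e^{-\mu_0\dist(j,S_\theta)}d\theta\le C\omega_j$. With \eqref{eq.layer} this yields
\begin{equation*}
\|(x,u)\|_\omega^2\le C(\varepsilon+\mu/\varepsilon)\|(x,u)\|_\omega^2+C\varepsilon^{-1}|\xi|_\omega^2.
\end{equation*}
Choosing first $\varepsilon$ and then $\mu$ small gives $\|(x,u)\|_\omega\le C|\xi|_\omega$.

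Tails of optimal pairs are optimal. Hence $N(t)=\int_t^\infty|(x,u)|_\omega^2$ satisfies $N\le C|x|_\omega^2\le-C\dot N$, and $N(t)\le Ce^{-2\lambda_0t}|\xi|_\omega^2$. Next, $|x(t)|_\omega^2\le2\int_t^\infty|x|_\omega|\dot x|_\omega\le CN(t)$. Lemma \ref{lem.steer}(b) with $e=\nabla q(x)$ gives $|p(t)|_\omega^2\le CN(t)$. The weights \eqref{eq.weight} now yield \eqref{eq.apriori}.
\end{proof}

By \eqref{eq.apriori} there is a constant $M$ with $|x(t)|_\infty+|p(t)|_\infty\le M$ for all optimal triples that start in $\Omega$ or in $\cR+[-1,1]^n$. From now on we consider only triples obeying this bound. Each agent lies in at most $b(1)$ of the sets $\cB_1(j)$. Therefore, for all $x,x'\in\Rn$ and $|p|_\infty,|p'|_\infty\le M+2$, we have $\|D_x^2H(x,p)\|\le C$ and
\begin{multline}\label{eq.hess}
\|D_x^2H(x,p)-D_x^2H(x',p')\|+\|Df(x)-Df(x')\|\\
\le C\big(|x-x'|_\infty+|p-p'|_\infty\big).
\end{multline}

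If $(z,w,\pi)=\gamma'-\gamma$ is the difference of two optimal triples, then $w=-B^\top\pi$ and
\begin{equation*}
-\dot\pi=Df(x')^\top\pi+\nabla_xH(x',p)-\nabla_xH(x,p).
\end{equation*}
Summing Lemma \ref{lem.steer}(b) over consecutive intervals, and using $|z(t)|_\omega^2\le2\|z\|_\omega\|\dot z\|_\omega$, we obtain for every $\mu_0$-weight
\begin{equation}\label{eq.adj}
\sup_t|(z,\pi)(t)|_\omega+\|\pi\|_\omega\le C\|(z,w)\|_\omega.
\end{equation}

\subsection{Optimality in the Past Implies Coercivity}
For an optimal triple $\gamma=(x,u,p)$ define
\begin{align*}
g_\gamma(t,z)&=H(x+z,p)-H(x,p)-\nabla_xH(x,p)^\top z\\
&=\int_0^1(1-\theta)\,z^\top D_x^2H(x+\theta z,p)\,z\,d\theta,\\
E_\gamma(z,w)&=\int_0^\infty\tfrac12|w|^2+g_\gamma(t,z)\,dt.
\end{align*}
Then $|g_\gamma|\le C|z|^2$ and $|\nabla_zg_\gamma|\le C|z|$. Suppose that $(x+z,u+w)$ is a trajectory of finite cost. Differentiating $p^\top z$ and using \eqref{eq.pmp} gives
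\begin{equation}\label{eq.excess}
\cJ(x+z,u+w)-\cJ(x,u)=p(0)^\top z(0)+E_\gamma(z,w).
\end{equation}
Combined with \eqref{eq.repair}, this shows that for $\xi=x(0)$ and all $\zeta\in\Rn$
\begin{equation}\label{eq.upper}
V(\xi+\zeta)\le V(\xi)+p(0)^\top\zeta+C|\zeta|^2.
\end{equation}

\begin{definition}
An optimal triple $\gamma$ is \emph{$K$-coercive} if
\begin{equation}\label{eq.coercive}
E_\gamma(z,w)\ge K^{-1}\|(z,w)\|^2-K\big(|z(0)|^2+\|e\|^2\big)
\end{equation}
for all $(z,w)\in H^1\times L^2$, where $e=\dot z-f(x+z)+f(x)-Bw$.
\end{definition}

No smallness of $(z,w)$ is required in \eqref{eq.coercive}. The next proposition is the key step.

\begin{proposition}\label{prop.jacobi}
There is a constant $K$ such that for every optimal triple starting in $\Omega$ and every $t_0\ge\tau$, the tail from time $t_0$ is $K$-coercive.
\end{proposition}
\begin{proof}
Shift time so that $t_0=0$. The triple $\gamma$ is then optimal on $[-\tau,\infty)$.

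First suppose $e=0$, and write $E=E_\gamma(z,w)$. Fix $t\ge0$. We build a competitor that follows $x$ until time $t-\tau$, is steered by Lemma \ref{lem.steer}(a) to $x(t)+z(t)$ at time $t$, and then follows $x+z$. By optimality on $[-\tau,\infty)$ and \eqref{eq.excess} on that interval,
\begin{equation}\label{eq.tail}
\int_t^\infty\tfrac12|w|^2+g_\gamma\ \ge\ -C_1|z(t)|^2
\end{equation}
for a constant $C_1>0$. In particular $\Theta:=E+C_1|z(0)|^2\ge0$.

Put $Z(t)=\int_0^t|z|^2$ and $W(t)=\int_0^t|w|^2$. The equation for $z$ and Young's inequality give
\begin{equation}\label{eq.young}
|z(t)|^2\le|z(0)|^2+\frac{W(t)}{4C_1}+CZ(t).
\end{equation}
Subtracting \eqref{eq.tail} from $E$ and inserting \eqref{eq.young}, we get
\begin{equation*}
\tfrac12W-CZ\le E+C_1|z(t)|^2\le\Theta+\tfrac14W+CZ.
\end{equation*}
Hence $W\le4\Theta+CZ$, and \eqref{eq.young} becomes
\begin{equation*}
\dot Z\le C\big(\Theta+|z(0)|^2+Z\big),\qquad Z(0)=0.
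\end{equation*}

For the zero triple, $g$ equals $q$. By \eqref{eq.apriori} and \eqref{eq.hess} there is thus a constant $T$ with $g_\gamma(t,z)\ge\frac\alpha2|z|^2$ for all $t\ge T$ and all $z$. Gronwall's inequality on $[0,T]$ yields
\begin{equation*}
\tfrac12\|w\|^2+\tfrac\alpha2\|z\|^2\le E+CZ(T)\le C\big(\Theta+|z(0)|^2\big).
\end{equation*}
This is \eqref{eq.coercive} for $e=0$.

For general $e$, \eqref{eq.repair} provides $(z',w')$ with zero defect, $z'(0)=z(0)$ and $\|(z'-z,w'-w)\|\le C\|e\|$. Then
\begin{equation*}
|E_\gamma(z',w')-E_\gamma(z,w)|\le C\|e\|\big(\|(z,w)\|+\|e\|\big).
\end{equation*}
The first case and Young's inequality complete the proof.
\end{proof}

\subsection{Coercivity Implies Locality}
\begin{lemma}\label{lem.swap}
There is a constant $\mu>0$ such that the difference $(z,w,\pi)=\gamma'-\gamma$ of any two $2K$-coercive optimal triples satisfies, for every $\mu$-weight $\omega$,
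\begin{equation*}
\sup_t|(z,\pi)(t)|_\omega+\|(z,\pi)\|_\omega\le C|z(0)|_\omega.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $S\subset[s]$ and let $\zeta=\one_Sz$. Exchanging the two trajectories on $S$ produces the pairs $(x+\zeta,u+\one_Sw)$ and $(x'-\zeta,u'-\one_Sw)$. Their defects are supported on the cut agents and have norm at most $C\|\one_{\partial S}z\|$.

By \eqref{eq.pmp}, $g_\gamma(t,\zeta)+g_{\gamma'}(t,-\zeta)=-\dot\pi^\top\zeta+\sum_jR_j$, where
\begin{multline*}
R_j=H_j(x+\zeta,p)-H_j(x,p)\\
+H_j(x'-\zeta,p')-H_j(x',p').
\end{multline*}
If $\cB_1(j)\subset S^c$, then $R_j=0$. If $\cB_1(j)\subset S$, then $R_j$ equals
\begin{equation}\label{eq.Rj}
-\pi_j^\top\big(f_j(x')-f_j(x)\big)=-\pi_j^\top\dot z_j-|w_j|^2.
\end{equation}
If $j$ is cut, then $R_j$ is the sum of $\pi_j^\top(f_j(x'-\zeta)-f_j(x'))$ and a mixed second difference of $H_j(\cdot,p)$ in the directions $\zeta$ and $z-\zeta$. In this case $R_j$ and the quantity \eqref{eq.Rj} are both at most $C(|z_{\cB_1(j)}|^2+|\pi_j|^2)$ in absolute value. Altogether,
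\begin{multline*}
|\one_Sw|^2+g_\gamma(t,\zeta)+g_{\gamma'}(t,-\zeta)\\
\le-\tfrac{d}{dt}(\pi^\top\zeta)+C|\one_{\partial S}(z,\pi)|^2.
\end{multline*}

The time integral of the left-hand side is $E_\gamma(\zeta,\one_Sw)+E_{\gamma'}(-\zeta,-\one_Sw)$. Coercivity of both triples gives
\begin{multline*}
K^{-1}\|\one_S(z,w)\|^2\le\pi(0)^\top\one_Sz(0)\\
+C|\one_Sz(0)|^2+C\|\one_{\partial S}(z,\pi)\|^2.
\end{multline*}
Integrate over the level sets of $\omega$, with $\mu\le\mu_0$. By \eqref{eq.layer} and \eqref{eq.adj}, the finite number $N=\|(z,w)\|_\omega$ satisfies
\begin{equation*}
N^2\le CN|z(0)|_\omega+C|z(0)|_\omega^2+C\mu N^2.
\end{equation*}
For small $\mu$ we conclude $N\le C|z(0)|_\omega$, and \eqref{eq.adj} gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
Write $d(\gamma,\gamma')=\sup_t(|x-x'|_\infty+|p-p'|_\infty)$. By \eqref{eq.hess}, replacing $\gamma$ by $\gamma'$ in \eqref{eq.coercive} changes $E$ by at most $Cd(\gamma,\gamma')\|z\|^2$, and changes $e$ by at most $Cd(\gamma,\gamma')\|z\|$ in norm. Hence there is a constant $\delta>0$ such that an optimal triple within distance $\delta$ of a $K$-coercive one is $2K$-coercive. By Lemma \ref{lem.swap} with the weights \eqref{eq.weight}, any two $2K$-coercive triples satisfy
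\begin{equation}\label{eq.suplip}
d(\gamma,\gamma')\le C_2|x(0)-x'(0)|_\infty.
\end{equation}
Set $r=\min\{1,\delta/(2C_2)\}$.

Fix $\bar\xi\in\cR$, with a $K$-coercive triple $\bar\gamma$ from Proposition \ref{prop.jacobi}, and let $Q=\bar\xi+[-r,r]^n$. Call $\xi\in Q$ \emph{good} if it has an optimal triple $\gamma$ with $d(\gamma,\bar\gamma)\le\delta/2$. The center $\bar\xi$ is good.

Let $\xi$ be good, let $\gamma'$ be any optimal triple from some $\xi'\in Q$, and put $(z,w,\pi)=\gamma'-\gamma$. By \eqref{eq.excess} and \eqref{eq.upper}, $E_\gamma(z,w)\le C|\xi'-\xi|^2$. Coercivity of $\gamma$ and \eqref{eq.adj} then give $d(\gamma,\gamma')\le C_3|\xi'-\xi|$. If $|\xi'-\xi|\le\delta/(2C_3)$, it follows that $d(\gamma',\bar\gamma)\le\delta$, so $\gamma'$ is $2K$-coercive. Now \eqref{eq.suplip} improves the bound to $d(\gamma',\bar\gamma)\le C_2r\le\delta/2$, and $\xi'$ is good. Every point of $Q$ is reached from $\bar\xi$ by finitely many such steps, so all of $Q$ is good.

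Thus every $\xi\in\cT$ has a $2K$-coercive optimal triple. By \eqref{eq.excess} and \eqref{eq.coercive} it is the only optimal triple, and
\begin{equation*}
V(\xi+\zeta)\ge V(\xi)+p(0)^\top\zeta-2K|\zeta|^2.
\end{equation*}
Together with \eqref{eq.upper} this proves (i).

Every tail of $\bar\gamma$ is $K$-coercive, so every tail of an optimal triple from $\cT$ is $2K$-coercive. For the difference of two such triples put $N(t)=\int_t^\infty|(z,\pi)|_\omega^2$. Lemma \ref{lem.swap} gives $N\le C|z|_\omega^2\le-C\dot N$, so $N(t)\le Ce^{-2\lambda t}|z(0)|_\omega^2$. Since $|(\dot z,\dot\pi)|_\omega\le C|(z,\pi)|_\omega$, we also have $|(z,\pi)(t)|_\omega^2\le CN(t)$. With the weights \eqref{eq.weight} and $\rho=e^{-\mu/2}$ this yields (ii). \hfill$\blacksquare$

\begin{remark}
In the situation of Example \ref{ex.matched}, Lemma \ref{lem.apriori} with controllability time $1$ bounds $|\dot x|_\infty$ by a constant $C_0$ along optimal trajectories from $\Omega$. For any delay $\tau$, every state in $\Omega$ is therefore within distance $C_0\tau$ of $\cR$ in the maximum norm. The constants in Theorem \ref{thm.main} depend on $\tau$, however, and $\cT$ need not cover $\Omega$.
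\end{remark}

\section{Approximation of the Optimal Value Function}\label{sec.approx}
The telescoping construction of \cite{sperl2023} needs a product domain, which $\cT$ need not be. We use McShane's extension formula \cite{mcshane1934} instead. Suppose that $\varphi\colon\cT\to\R$ satisfies $|\varphi(\xi)-\varphi(\xi')|\le C\sum_j\rho^{\dist(i,j)}|\xi_j-\xi_j'|$. Define
\begin{equation*}
\varphi_l(\xi)=\inf_{\xi'\in\cT}\Big(\varphi(\xi')+C\sum_{j\in\cB_l(i)}\rho^{\dist(i,j)}|\xi_j-\xi_j'|\Big).
\end{equation*}
This is a Lipschitz function of $\xi_{\cB_l(i)}$ alone. Since $\cT\subset[-M,M]^n$, Assumption \ref{ass.growth} gives
\begin{equation}\label{eq.mcshane}
0\le\varphi-\varphi_l\le C\sum_{j\notin\cB_l(i)}\rho^{\dist(i,j)}\le C\rho^{l/2}\quad\text{on }\cT.
\end{equation}

\begin{theorem}\label{thm.sep}
Let Assumptions \ref{ass.data}--\ref{ass.growth} hold. For each $l$ there are Lipschitz functions $\Psi_l^j$ and $k_l^j$ of $\xi_{\cB_l(j)}$, $j\in[s]$, such that for all $\xi\in\cT$
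\begin{align}
\Big|V(\xi)-\sum_{j=1}^s\Psi_l^j(\xi_{\cB_l(j)})\Big|&\le Cs\rho^{l/2},\label{eq.sep}\\
\big|u_j(0;\xi)-k_l^j(\xi_{\cB_l(j)})\big|&\le C\rho^{l/2}.\label{eq.feedback}
\end{align}
If $l$ exceeds a constant and $\xi\in\cR$, then the closed-loop trajectory $\hat x$ from $\xi$ under the feedback $(k_l^j)_j$ stays in $\cT$, and $|\hat x(t)-x(t;\xi)|_\infty\le C\rho^{l/2}$ for all $t\ge0$.
\end{theorem}
\begin{proof}
On $\cT$ we have $V=\sum_jV_j$, where
\begin{equation*}
V_j(\xi)=\int_0^\infty q_j(x(t;\xi))+\tfrac12|u_j(t;\xi)|^2\,dt.
\end{equation*}
By \eqref{eq.main} and the bound $M$, estimate \eqref{eq.mcshane} applies to $V_j$ and to each coordinate of $u_j(0;\cdot)$. This gives \eqref{eq.sep} and \eqref{eq.feedback}.

Suppose that $|\hat x(\theta)-x(\theta;\xi)|_\infty<r$ for $\theta\in[0,t]$, so that $\hat x(\theta)$ is interior to $\cT$. The continuous curve $\theta\mapsto x(t-\theta;\hat x(\theta))$ joins $x(t;\xi)$ to $\hat x(t)$. By \eqref{eq.feedback},
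\begin{equation*}
|\hat x(\theta+h)-x(h;\hat x(\theta))|_\infty\le C\rho^{l/2}h+o(h).
\end{equation*}
By \eqref{eq.main}, the right difference quotients of the curve are therefore bounded in the limit by $Ce^{-\lambda(t-\theta)}\rho^{l/2}$ in the maximum norm. Integration gives $|\hat x(t)-x(t;\xi)|_\infty\le C\rho^{l/2}$. For large $l$ this is less than $r/2$, so the bound persists for all $t$.
\end{proof}

For an absolute error $\varepsilon$, \eqref{eq.sep} calls for $l$ of order $\log(s/\varepsilon)$. If the $\Psi_l^j$ are treated as arbitrary Lipschitz functions, the resulting bound on the network size is superpolynomial, even on a chain. To obtain a polynomial bound we use separability only to reach a fixed accuracy in the maximum norm. We then unroll a Landweber iteration \cite{hanke1995} for the optimality system; unrolled iterations are also used in \cite{kang2022}.

\begin{theorem}\label{thm.nn}
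Let Assumptions \ref{ass.data}--\ref{ass.growth} hold. For every $\varepsilon\in(0,1)$ there is a ReLU network with at most $C(s/\varepsilon)^k$ neurons and nonzero weights whose outputs $\hat V$ and $\hat p$ satisfy
\begin{equation*}
|\hat V(\xi)-V(\xi)|+|\hat p(\xi)-\nabla V(\xi)|\le\varepsilon,\qquad\xi\in\cT.
\end{equation*}
The exponent $k$ depends only on $\bar n$ and $b(1)$.
\end{theorem}
\begin{proof}
For $\xi\in\cT$, the optimal $y=(x,p)$ solves $\dot y=G(y)$, where $G(x,p)=(f(x)-BB^\top p,\,-\nabla_xH(x,p))$. On $[-M-2,M+2]^{2n}$, the matrix $DG$ is bounded in operator norm, and by \eqref{eq.hess} it is Lipschitz with respect to $|\cdot|_\infty$.

\emph{Step 1: Linear stability.} For $v=(z,\pi)\in H^1$ put $(e_1,e_2)=\dot v-DG(y)v$ and $\Theta=|z(0)|+\|(e_1,e_2)\|$. We claim that
\begin{equation}\label{eq.linstab}
\|v\|\le C\Theta.
\end{equation}
Let $w=-B^\top\pi$. Lemma \ref{lem.steer}(b) gives $|\pi(0)|+\|\pi\|\le C(\|(z,w)\|+\Theta)$. Apply coercivity to $\theta(z,w)$, divide by $\theta^2$ and let $\theta\to0$. This yields
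\begin{align*}
c\|(z,w)\|^2-C\Theta^2&\le\int_0^\infty|w|^2+z^\top D_x^2H(x,p)z\\
&=\pi(0)^\top z(0)+\int_0^\infty e_2^\top z+e_1^\top\pi\\
&\le C\Theta\big(\|(z,w)\|+\Theta\big),
\end{align*}
and \eqref{eq.linstab} follows.

\emph{Step 2: Discretization.} Take a small step $h$, and let $N$ be least with $T:=Nh\ge(2/\lambda_0)\log(1/h)$. For $Y=(Y_0,\dots,Y_{N-1})$ with $Y_m=(X_m,P_m)$, set $Y_N=0$, $\|Y\|_h^2=h\sum_m|Y_m|^2$ and
\begin{equation*}
F(Y)=\Big(X_0-\xi,\ \Big(\frac{Y_{m+1}-Y_m}{h}-G(Y_m)\Big)_{m<N}\Big).
\end{equation*}
On the range of $F$ we use the Hilbert norm formed from $|\cdot|$ and $\|\cdot\|_h$, and again denote it by $\|\cdot\|_h$. Let $Y_m^*=y(mh)$ for $m<N$. Since $|y(t)|+|\ddot y(t)|\le C\sqrt s\,e^{-\lambda_0t}$, we have
\begin{equation*}
\epsilon_h:=\|F(Y^*)\|_h\le C\sqrt s\,h.
\end{equation*}

Let $\Lambda=DF(Y^*)$. Given $Z$, let $v$ be its piecewise linear interpolant, extended by zero after time $T$. On the $m$th interval, $\dot v-DG(y)v$ differs from $(\Lambda Z)_m$ by at most $Ch(|Z_m|+|(\Lambda Z)_m|)$. Also $\|Z\|_h\le C\|v\|$. For $h$ below a constant, \eqref{eq.linstab} thus gives a constant $\sigma>0$ with $\|\Lambda Z\|_h\ge\sigma\|Z\|_h$. Choose a constant $\delta'\in(0,1]$ such that $DF(Y)-\Lambda$ has norm at most $\sigma/8$ whenever $|Y-Y^*|_\infty\le2\delta'$.

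\emph{Step 3: Initial guess.} A Lipschitz function $\varphi$ of $d$ variables on a fixed cube is approximated within $\theta$ by a ReLU network of size $C\theta^{-d}$, namely the minimum over grid points $\zeta$ of $\varphi(\zeta)+\mathrm{Lip}(\varphi)|\cdot-\zeta|_1$. By \eqref{eq.main} and \eqref{eq.mcshane}, each coordinate of $Y^*$ is within $\delta'/2$ of a Lipschitz function of a bounded number of coordinates of $\xi$. Hence a network of size $CsN$ computes $\hat Y$ with $|\hat Y-Y^*|_\infty\le\delta'$ for all $\xi\in\cT$.

\emph{Step 4: Iteration.} Start from $\hat Y$. In each step compute
\begin{equation*}
Y^+=Y-\beta\,DF(Y)^\dagger F(Y),
\end{equation*}
where $\dagger$ denotes the adjoint. Then clip each coordinate to the interval of radius $\delta'$ around the corresponding coordinate of $\hat Y$. This box contains $Y^*$. Clipping therefore does not increase the distance to $Y^*$, and it ensures $|Y-Y^*|_\infty\le2\delta'$.

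With $Z=Y-Y^*$, both $DF(Y)Z$ and $F(Y)-F(Y^*)$ are within $\|\Lambda Z\|_h/8$ of $\Lambda Z$. Consequently
\begin{align*}
\langle DF(Y)Z,F(Y)\rangle_h&\ge\tfrac12\|\Lambda Z\|_h^2-2\epsilon_h^2,\\
\|F(Y)\|_h^2&\le3\|\Lambda Z\|_h^2+2\epsilon_h^2.
\end{align*}
As $\|DF(Y)\|\le C/h$, we can take $\beta=ch^2$ with $\beta\|DF(Y)\|^2\le1/6$. Then
\begin{equation*}
\|Y^+-Y^*\|_h^2\le(1-\beta\sigma^2/2)\|Z\|_h^2+5\beta\epsilon_h^2.
\end{equation*}

Each coordinate of $Y^+$ is a uniformly Lipschitz function of the variables of the agents within distance $4$, at three time levels. By Step 3 we can evaluate it within $h^4$ using a network of size $Ch^{-4d}$, where $d$ depends only on $\bar n$ and $b(1)$. Clipping is exact with ReLU units. The evaluation errors have squared norm at most $CsTh^8$. By Young's inequality, the squared distance to $Y^*$ after one step is at most
\begin{equation*}
(1-\beta\sigma^2/4)\|Z\|_h^2+C\beta sh^2.
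\end{equation*}
Initially $\|Z\|_h^2\le CsT$. After $Ch^{-2}\log(1/h)$ steps we therefore have $\|Z\|_h\le C\sqrt s\,h$.

Finally, output $\hat p=P_0$ and
\begin{equation*}
\hat V=h\sum_{m<N}\sum_{j=1}^s\big(q_j(X_m)+\tfrac12|B_j^\top P_{m,j}|^2\big),
\end{equation*}
with each summand evaluated within $h^4$. The errors are at most $C\sqrt{sh}$ and $Csh$, respectively. The choice $h=c\varepsilon^2/s$ proves the theorem.
\end{proof}

\section{Examples}\label{sec.examples}
\subsection{Allen--Cahn Equation}
The nonlinear test case of \cite{sperl2023} is, on a chain,
\begin{equation*}
\dot x_j=\nu\sum_{i\in\cB_1(j)}(x_i-x_j)+x_j-x_j^3+u_j,\quad q(x)=\tfrac12|x|^2.
\end{equation*}
The cubic term violates the global bounds in Assumption \ref{ass.data}, but our results still apply for every $a$ and $\nu$. Replace $x_j^3$ by $x_j^3\chi(x_j/m)$, where $\chi\colon\R\to[0,1]$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. For finite $m$ all assumptions hold, and $m=\infty$ is the original problem.

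Let $m\ge a$, and let $(x,u)$ be optimal with $|x(0)|_\infty\le a$. Replace $x_j$ by $e^{-t}x_j(0)$ for $j\in S$, and adjust the controls of $S$ and its neighbors accordingly. Optimality gives
\begin{equation*}
\|\one_S(x,u)\|^2\le C|S|+C\|\one_{\partial S}(x,u)\|^2,
\end{equation*}
with $C$ depending only on $a$ and $\nu$. By \eqref{eq.layer} and \eqref{eq.weight}, $\|(x_i,u_i)\|\le C$ for each $i$. Since $\frac{d}{dt}x_i^2\le C|x_{\cB_1(i)}|^2+u_i^2$, we obtain $|x(t)|_\infty\le m_0(a)$, with $m_0(a)$ independent of $m$ and $s$.

Now put $a'=m_0(a)+1$ and $m=m_0(a')$. The truncated and original problems have the same optimal pairs from $[-a',a']^n$, and this cube contains $\cT$. Theorems \ref{thm.main}, \ref{thm.sep} and \ref{thm.nn} therefore hold for the Allen--Cahn chain, for any $\tau>0$. The constants depend on $\nu$, so they are uniform in the length of the chain, but we make no claim under mesh refinement.

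\subsection{The Delay Is Necessary}
\begin{proposition}\label{prop.ring}
There are OCPs on the cycles of length $s\ge3$, with $f=0$ and $B=I$, that satisfy Assumptions \ref{ass.data}--\ref{ass.growth} with common constants and have the following property. There is $c_0>0$ such that every sum $\Psi$ of functions, each of which omits at least one agent, satisfies $\sup_{[-1,1]^n}|V-\Psi|\ge c_0/2$.
\end{proposition}
\begin{proof}
Let $x_j=(v_j,y_j)\in\R^2$ and $q_j=q_0(x_j)+\psi(v_j,y_j,y_{j+1})$, with indices modulo $s$, where
\begin{align*}
q_0(v,y)&=v^2+y^2+\Lambda\phi(v,y),\\
\psi(v,y,y')&=\max\{0,-\tanh v\,\tanh y\,\tanh y'\}^4.
\end{align*}
Here $\phi\ge0$ is smooth, even in each argument, positive at $(\frac12,0)$, and supported in $\{\frac14\le|v|\le\frac34,\ |y|\le\frac12\}$.

Consider a single agent with state cost $q_0$ starting at $(1,0)$, and let $m$ be its optimal cost. A path with $y\equiv0$ costs at least $\int_0^1\sqrt{2\Lambda\phi(v,0)}\,dv$. A fixed path around the support of $\phi$ has a cost independent of $\Lambda$. Fix $\Lambda$ so large that no minimizer has $y\equiv0$.

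If $(v,y)$ is a minimizer, so is $(|v|,|y|)$, which therefore solves $\ddot x=\nabla q_0(x)$. At a zero of $|y|$ at a positive time its derivative would vanish too. This would force $y\equiv0$, because $\partial_yq_0(v,0)=0$. The same argument applies to $v$. Hence neither component of a minimizer vanishes for $t>0$.

For $\varsigma\in\{\pm1\}^s$ let $\xi^\varsigma_j=(\varsigma_j,0)$. If $\prod_j\varsigma_j=1$, we can choose reflections of one minimizer such that $v_jy_jy_{j+1}\ge0$ for all $j$. Thus $V(\xi^\varsigma)=sm$.

If $\prod_j\varsigma_j=-1$, every trajectory has an index $j$ with $\varsigma_jy_j(1)y_{j+1}(1)\le0$. Subject to this constraint, minimize the sum of the single-agent costs of $j$ and $j+1$ and of $\int\psi(v_j,y_j,y_{j+1})$. The minimum is attained by the direct method, and by symmetry it does not depend on $\varsigma$ or $j$. It exceeds $2m$, since for two single-agent minimizers the constraint makes $\psi$ positive near $t=1$. Writing it as $2m+c_0$, we get $V(\xi^\varsigma)\ge sm+c_0$.

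A function that omits an agent has the same average over the two classes of sign vectors. The averages of $V$ differ by at least $c_0$, and the claim follows.
\end{proof}

For these problems \eqref{eq.sep} fails on $\Omega=[-1,1]^n$, as $l=\lfloor s/4\rfloor$ and $s\to\infty$ show. It holds on $\cT$ for every delay $\tau>0$.

\subsection{Subexponential Growth Is Necessary}
\begin{proposition}\label{prop.growth}
Let $\mathcal C$ be a class of connected graphs of bounded degree that has no common bound $b$ as in Assumption \ref{ass.growth}. Then there is a sequence of OCPs on graphs in $\mathcal C$, satisfying Assumptions \ref{ass.data} and \ref{ass.contr} with common constants, and of initial states with $|\xi|_\infty\to0$, at which the optimal control is not unique and $V$ is not differentiable.
\end{proposition}
\begin{proof}
There is $\nu\in(0,1]$ such that, for arbitrarily large $l$, some graph in $\mathcal C$ has a node $o$ with $N\ge e^{16\nu l}$ nodes at distance exactly $l$. Join these nodes to $o$ by a tree of shortest paths, and let $N_j$ be the number of leaves in the subtree rooted at $j$. Define
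\begin{equation*}
(\Sigma v)_j=\sum_{i\text{ child of }j}\sqrt{N_i/N_j}\;v_i
\end{equation*}
on the tree, and $(\Sigma v)_j=0$ elsewhere. Then $\|\Sigma\|\le1$, so $A=\Sigma-I$ satisfies $v^\top Av\le0$.

Consider $\dot v=Av+u$ with the state cost $\frac{\nu^2}2|v|^2-\nu v^\top Av$. Completing the square shows that the cost of a trajectory is
\begin{equation*}
\tfrac\nu2|v(0)|^2+\tfrac12\|u+\nu v\|^2.
\end{equation*}
Let $v(0)$ equal $e^{4\nu l}/\sqrt N\le e^{-4\nu l}$ on the leaves and $0$ elsewhere. The optimal trajectory $\bar v(t)=e^{(A-\nu I)t}v(0)$ satisfies $|\bar v(t)|\le1$ for $t\ge4l$. For $t\in[l,(1+\nu)l]$, Stirling's formula gives
\begin{equation*}
\bar v_o(t)=e^{4\nu l-(1+\nu)t}\,\frac{t^l}{l!}\ge\frac{e^{\nu l}}{3\sqrt l}.
\end{equation*}

Now give agent $o$ a second coordinate $y$, with its own control $\dot y$ and with $y(0)=0$. Add the running cost
\begin{equation*}
\tfrac12y^2+\tfrac12\dot y^2+\tfrac3\nu\chi(v_o)\phi(y).
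\end{equation*}
Here $\chi$ and $\phi$ are smooth with values in $[0,1]$. The function $\chi$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\phi$ is even, supported in $[-1,1]$, and has $\phi(0)=1$.

The choice $v=\bar v$, $y(t)=\min\{t,1,e^{4l-t}\}$ costs at most $\frac\nu2|v(0)|^2+2l+1+3/\nu$. On the other hand, every trajectory satisfies $\|u+\nu v\|\ge\nu\|v-\bar v\|$. If $y\equiv0$, its cost therefore exceeds $\frac\nu2|v(0)|^2$ by at least
\begin{equation*}
\int_l^{(1+\nu)l}\tfrac{\nu^2}2(v_o-\bar v_o)^2+\tfrac3\nu\chi(v_o)\,dt\ge3l
\end{equation*}
for large $l$. Hence an optimal trajectory has $y\not\equiv0$, and replacing $y$ by $-y$ gives a second one.

The two optimal triples solve the same differential equation, so their initial costates differ. For each fixed graph, \eqref{eq.upper} holds for both of them with some constant. Thus $V$ is not differentiable at the initial state.
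\end{proof}

Since $0\in\cR$, the conclusion of Theorem \ref{thm.main} holds uniformly on a class of connected bounded-degree graphs if and only if the class has subexponential growth.

\section{Conclusion}
For smooth and uniformly controllable networks of the form \eqref{eq.ocp} on graphs of subexponential growth, we have derived exponentially decaying sensitivity from optimality. It holds on a tube of dimension-independent width around all optimal trajectories from a hypercube, after the controllability time. On this tube it yields separable approximations, local feedback laws and neural networks of polynomial size. The results do not provide the control on the initial interval $[0,\tau]$, where long-range dependence can occur, and they do not address the training of the networks. It remains open whether controllability can be weakened to stabilizability, and how far control constraints can be admitted.

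\end{document}
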